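# Near-Optimal Zeroth-Order Prox-Linear Method for Sums of Nonsmooth Losses of Smooth Black-Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of zeroth-order variance reduction usually confines nonsmoothness to a regularizer. In black-box attacks and robust fitting, however, every summand is nonsmooth: it is a known Lipschitz loss applied to the output of a black-box model. We study the regularized average of $n$ such terms in $d$ variables, with $L$-smooth models and initial gap $\Delta$. Write $T=L\Delta/\epsilon^2$. We give a method that reaches proximal gap $\epsilon^2/L$ with

$$\tilde O\big(nd+(d\sqrt n+n^{3/4}\sqrt d\,)\,T\big)$$

model evaluations. For convex losses and regularizers, its output has Moreau-envelope gradient $O(\epsilon)$, and the best earlier bound known to us with this dependence on $\epsilon$ is $O(ndT)$.

We prove that our bound is optimal up to logarithms among all randomized algorithms, provided that $T$ exceeds a constant, $d$ is at least polylogarithmic, and the initial gradients may be polynomially large. The hard instances use either a nonconvex regularizer or nonconvex losses. Under the same conditions, the complexity with gradient queries is $\tilde\Theta(n+\min\{n,n^{3/4}d^{1/4}\}T)$. These results count queries, and the subproblems of the method can be nonconvex.

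**Keywords:** Zeroth-order methods, Nonsmooth losses, Variance reduction, Prox-linear method, Lower bounds, Adversarial attacks

## Introduction

We study problems of the form

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n\phi_i(c_i(x)).\tag{1}$$

The losses $\phi_i:\mathbb R^p\to\mathbb R$ and the regularizer $h$ are known and may be nonsmooth. The models $c_i:\mathbb R^d\to\mathbb R^p$ are smooth black boxes. A *value query* returns $c_i(x)$ for one index $i$ and one point $x$.

When the losses are linear, (1) is a smooth finite sum with a regularizer. Zeroth-order (ZO) variance reduction for such sums was developed by Fang et al (2018), Ji et al (2019) and Huang et al (2019). Kazemi and Wang (2024) treated SVRG and SPIDER together for convex $h$ and general minibatch sizes. Their ZO-PSPIDER+ has leading query cost $d\sqrt nT$.

Their attack experiment lies outside this theory. It applies the margin loss $\max\{a_y-\max_{j\ne y}a_j,0\}$ to the scores $a$ of a network, separately for each image. Even if the network is smooth, this puts a kink inside every summand. A tiny move can then change a summand's gradient by a large amount, and the variance bounds behind SVRG and SPIDER fail.

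For convex losses, the prox-linear method handles kinks in $O(T)$ iterations (Cartis et al 2011; Drusvyatskiy and Paquette 2019). Derivative-free methods that use this structure include Larson and Menickelly (2022) and Davar and Grapiglia (2024). Linearizing all models by finite differences costs $nd$ queries per iteration, or $O(ndT)$ in total.

Smoothing and stochastic methods reduce the dependence on $n$. They pay $\epsilon^{-3}$ or $\epsilon^{-4}$, together with powers of the Lipschitz constants of the models (Drusvyatskiy and Paquette 2019; Davis and Drusvyatskiy 2019; Pougkakiotis and Kalogerias 2023). Zhang and Xiao (2022) keep the rate $\epsilon^{-2}$ for a different problem, in which one loss is applied after averaging. This leaves the following question: *How much variance reduction survives when the nonsmooth loss is inside the sum?* Table 1 gives the answer.

**Table 1:** Query complexities, with logarithms omitted. The lower bounds require the conditions of Theorem 4.

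| Method | Losses | $h$ | Queries | Complexity |
|---|---|---|---|---|
| ZO-PSPIDER+ | linear | convex | value | $nd+d\sqrt nT$ |
| Prox-linear with finite differences | convex | convex | value | $ndT$ |
| ZO-MPL (Theorem 1) | Lipschitz | general | value | $nd+(d\sqrt n+n^{3/4}\sqrt d)T$ |
| Lower bound (Theorem 4) | Lipschitz | general | value | $nd+(d\sqrt n+n^{3/4}\sqrt d)T$ |
| Prox-linear | convex | convex | gradient | $nT$ |
| Theorems 3 and 4 (both bounds) | Lipschitz | general | gradient | $n+\min\{n,n^{3/4}d^{1/4}\}T$ |

### Main Contributions

1) We introduce a zeroth-order multilevel prox-linear method, ZO-MPL. It maintains an approximation of the function $f$ that is uniformly accurate around the current point. It needs no convexity, and the size of the gradients enters its cost only through a logarithm.

2) We prove matching lower bounds for randomized algorithms that may query exact values anywhere. The dimension need only be polylogarithmic. This matters because the term $n^{3/4}\sqrt dT$ exceeds $nd$ only when the iteration count $T$ is large, and it is the leading term only when $T>d$.

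3) Under the same conditions, we determine the complexity with gradient queries, and hence the price of having no derivatives.

Several ingredients have precedents. Recursive differences come from SPIDER (Fang et al 2018), nested reference points from Zhou et al (2020), and telescoping over accuracy levels from multilevel Monte Carlo (Giles 2008). Jacobian sketches are used for smooth sums by Gower et al (2021) and Zhang and Tang (2026). Menickelly and Wild (2024) refresh component models at random.

Our lower bound follows the hidden-chain principle of Carmon et al (2020). Peng et al (2026) hide a weak signal across the components of a smooth sum. Wu et al (2026) use hierarchical registers and a comparison oracle to fit long chains into logarithmic dimension. Xia and Yuan (2026) prove exact-value lower bounds for a single function. To our knowledge, neither the rates for (1) nor the transition at $n=d^2$ was known.

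### Implications of the Proposed Analysis

For $n\le d^2$, nonsmooth losses cost only logarithmic factors over the rate known for smooth sums. This range includes the universal attacks of Kazemi and Wang (2024), where $n=10$ and $d$ is the size of an image, provided that the network scores are smooth. For $n>d^2$, the worst-case exponent of $n$ rises from $1/2$ to $3/4$.

Applying finite differences to an optimal gradient method is suboptimal. In the terms proportional to $T$, it loses a factor $\sqrt n$ when $n\le d$, and a factor $d^{3/4}$ when $n\ge d^2$. In the latter range, giving up derivatives costs only $d^{1/4}$, rather than $d$.

## Preliminaries

Write $c_i'(x)\in\mathbb R^{p\times d}$ for the Jacobian. A *gradient query* returns $(c_i(x),c_i'(x))$. With value queries, we replace a directional derivative $c_i'(x)u$ by

$$\frac{c_i(x+\mu u)-c_i(x)}{\mu}.\tag{2}$$

We use coordinate directions and random sign directions. Queries need not belong to $\operatorname{dom}h$.

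Since $F$ need not be differentiable or weakly convex, we measure stationarity by the *proximal gap*

$$\mathcal G(x)=F(x)-\inf_y\big\{F(y)+2L\|y-x\|^2\big\}.\tag{3}$$

**Definition 1** A point $x\in\operatorname{dom}h$ is *$\epsilon$-accurate* if $\mathcal G(x)\le\epsilon^2/L$.

By Lemma 5, this implies the usual guarantees when they apply. For convex losses and convex $h$, the Moreau envelope with parameter $1/(4L)$ has gradient norm at most $4\epsilon$ at $x$. For identity losses and convex $h$, the gradient mapping has norm at most $4\epsilon$. Kazemi and Wang (2024) bound the squared norm, so their $\epsilon$ corresponds to our $\epsilon^2$.

## ZO Multilevel Prox-Linear Method (ZO-MPL)

Rescale $x$ and $F$ so that $L=1$ and $\epsilon=2$. Then $\Delta=4T$, and the target is $\mathcal G\le4$. We assume $T\ge1$, since otherwise $x_0$ is already accurate. Let $G$ bound the gradients of the model outputs at $x_0$, and let $\delta$ be the failure probability. Set

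$$N=\lceil8T\rceil,\qquad J=\lceil\log_2(N+1)\rceil,\qquad \ell=\lceil\log_2(ndpN(2+G)/\delta)\rceil,$$

$$\Lambda=C_1d\ell^2,\qquad \omega=C_2\ell^3(1+\Lambda/n),\qquad b_k=C_2\ell^2\Lambda4^k,$$

where $C_1,C_2$ are large absolute constants. Let $K$ be the least $k\ge0$ with $b_k\ge n$.

The method follows a path $x_0,x_1,\dots$ whose moves have length at most one. At time $t\le N$, its *anchors* are $z_j=x_{2^j\lfloor t/2^j\rfloor}$. Thus $z_0=x_t$, $\|z_j-z_{j+1}\|\le2^j$, and $z_j=x_0$ for $j\ge J$.

For each level $0\le k\le K$, let $\tau_k=2^{a_k}$ be the largest power of two not exceeding $\max\{1,2^{k/2}d^{-1/4}\}$. Put $q_{kj}=\lceil\omega4^{j-k}\tau_k^2\rceil$. If $q_{kj}\ge d$, let $P_{ikj}=I$. Otherwise, let $P_{ikj}$ be the average of $q_{kj}$ matrices $uu^\top$ with independent uniform $u\in\{\pm1\}^d$. The level-$k$ approximation of $c_i$ is

$$m_{ik}(y)=c_i(z_{a_k})+\Big[c_i'(x_0)+\sum_{j\ge a_k}\big(c_i'(z_j)-c_i'(z_{j+1})\big)P_{ikj}\Big](y-z_{a_k}).\tag{4}$$

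All derivatives in (4) are computed by (2). Near $z_0$, the typical error of $m_{ik}$ is $O(2^k)$.

For $k<K$, form a batch $I_k$ by including each index independently with probability $b_k/n$. Define

$$\hat f(y)=\frac1n\sum_{i=1}^n\phi_i(m_{iK}(y))+\sum_{k<K}\frac1{b_k}\sum_{i\in I_k}\big[\phi_i(m_{ik}(y))-\phi_i(m_{i,k+1}(y))\big].\tag{5}$$

Only the approximations that occur in (5) are maintained. Every component has a coarse one, and progressively fewer components have finer ones.

**Algorithm 1** ZO-MPL

1. **Input:** initial point $x_0$ and the parameters above.
2. **Initialize:** draw all $P_{ikj}$ and $I_k$ independently, estimate each $c_i'(x_0)$ by coordinate differences, and set $t=0$.
3. **loop**
4. &emsp;Set $x=x_t$ and $\hat F=\hat f+h$.
5. &emsp;Choose $y$ minimizing $\hat F(y)+\|y-x\|^2$ over $\|y-x\|\le N$.
6. &emsp;**If** $\hat F(y)+\|y-x\|^2\ge\hat F(x)-5/2$, **return** $x$.
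7. &emsp;Walk from $x$ to $y$ in $\lceil\|y-x\|\rceil$ equal moves. After each move, increase $t$ and recompute the stored terms whose anchors changed.
8. **end loop**

The algorithm aborts if some $|I_k|>2b_k$ or if $t$ would exceed $N$.

## Convergence Analysis for ZO-MPL

**Assumption 1** Every output of every $c_i$ has an $L$-Lipschitz gradient, whose norm at $x_0$ is at most $G$.

**Assumption 2** Every $\phi_i$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The function $h$ is proper and lower semicontinuous, and $F(x_0)-\inf F\le\Delta$.

The constants $L,G,\Delta$ are known. The notation $\tilde O$ hides powers of $\log(ndpT(2+G/\epsilon)/\delta)$.

**Theorem 1** *Under Assumptions 1 and 2, take $\mu=(ndN)^{-C}$ in the rescaled problem, for a large absolute constant $C$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-accurate point. It solves at most $4T+1$ subproblems, and its number of value queries is*

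$$\tilde O\Big(nd+\big(d\sqrt n+n^{3/4}\sqrt d\big)\frac{L\Delta}{\epsilon^2}\Big).\tag{6}$$

The iterates depend on the random batches and sketches. The proof handles this dependence by observing that $\hat f$ depends on the path only through $O(\log T)$ anchors. One union bound therefore covers every possible path.

**Corollary 2** Suppose in addition that the losses and $h$ are convex. Then the output has Moreau-envelope gradient at most $4\epsilon$, with probability at least $1-\delta$. If one sets $K=0$, every subproblem is convex, and this guarantee holds with $\tilde O(nd+(d\sqrt n+n\sqrt d)T)$ queries.

For $n\le d$, the convex version already attains (6). For $K>0$, the differences in (5) can make the subproblem nonconvex, and we claim no bound on its running time.

### Analysis with Gradient Queries

**Theorem 3** *Under Assumptions 1 and 2, run Algorithm 1 with exact Jacobians, $P_{ikj}=I$ and $\tau_k=2^{\lfloor k/2\rfloor}$. With probability at least $1-\delta$, it returns an $\epsilon$-accurate point using $\tilde O(n+\min\{n,n^{3/4}d^{1/4}\}T)$ gradient queries.*

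## Lower Bounds

**Theorem 4** *There is an absolute constant $C$ with the following property. Suppose that*

$$T\ge C,\qquad d\ge C\log^2(ndT),\qquad G\ge\epsilon\,(ndT)^C.$$

*Consider a randomized algorithm that returns an $\epsilon$-accurate point with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2. In the worst case it needs*

$$\tilde\Omega\big(nd+(d\sqrt n+n^{3/4}\sqrt d)T\big)\quad\text{value queries},$$

*or, if gradients are available,*

$$\tilde\Omega\big(n+\min\{n,n^{3/4}d^{1/4}\}T\big)\quad\text{gradient queries}.$$

*Here $\tilde\Omega$ hides powers of $\log(ndT)$. Both bounds hold within each of the following subclasses:*

*(i) $p=1$, each loss is the identity or the absolute value, and $h$ has a finite domain;*

*(ii) $h=0$ and $p=d+1$.*

The construction is a chain of stages. Finishing a stage requires a key, which is a weak signal spread over the components. A binary counter lets the stages share polylogarithmically many coordinates. For the term $n^{3/4}\sqrt d$, each component stores the data for $\Theta(d)$ consecutive stages in its gradient. A stage then lasts only about $n^{1/4}/\sqrt d$ steps, yet costs $\Omega(n)$ values on average.

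**Remark 1** Theorem 4 does not give a lower bound for the subclass in which both the losses and $h$ are convex. For that subclass we prove only the upper bounds.

## Conclusion

Under the conditions of Theorem 4, we have determined the value and gradient complexities of (1) up to logarithms. With value queries, the smooth variance-reduced rate survives nonsmooth losses up to $n=d^2$, and a different rate takes over beyond that point. The optimal rate for the fully convex subclass, and an efficient solver for the multilevel subproblem, remain open.

## References

Boucheron S, Lugosi G, Massart P (2013) Concentration Inequalities. Oxford University Press

Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Mathematical Programming 184

Cartis C, Gould NIM, Toint PL (2011) On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. SIAM Journal on Optimization 21

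Davar D, Grapiglia GN (2024) TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv preprint

Davis D, Drusvyatskiy D (2019) Stochastic model-based minimization of weakly convex functions. SIAM Journal on Optimization 29

Drusvyatskiy D, Paquette C (2019) Efficiency of minimizing compositions of convex functions and smooth maps. Mathematical Programming 178

Fang C, Li CJ, Lin Z, Zhang T (2018) Spider: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In: NeurIPS

Giles MB (2008) Multilevel Monte Carlo path simulation. Operations Research 56

Gower RM, Richtárik P, Bach F (2021) Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. Mathematical Programming 188

Huang F, Gu B, Huo Z, et al (2019) Faster gradient-free proximal stochastic methods for nonconvex nonsmooth optimization. In: AAAI

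Ji K, Wang Z, Zhou Y, Liang Y (2019) Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. In: ICML

Kazemi E, Wang L (2024) Efficient zeroth-order proximal stochastic method for nonconvex nonsmooth black-box problems. Machine Learning

Larson J, Menickelly M (2022) Structure-aware methods for expensive derivative-free nonsmooth composite optimization. arXiv:2207.08264

Menickelly M, Wild SM (2024) Stochastic average model methods. Computational Optimization and Applications

Peng Y, Tang Z, Jia W (2026) Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045

Pougkakiotis S, Kalogerias D (2023) A zeroth-order proximal stochastic gradient method for weakly convex stochastic optimization. SIAM Journal on Scientific Computing 45

Vershynin R (2018) High-Dimensional Probability. Cambridge University Press

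Wu W, Zhang H, Zhang C, et al (2026) Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208

Xia Y, Yuan XT (2026) On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652

Zhang J, Xiao L (2022) Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. Mathematical Programming 195

Zhang S, Tang Y (2026) ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056

Zhou D, Xu P, Gu Q (2020) Stochastic nested variance reduction for nonconvex optimization. Journal of Machine Learning Research 21

## Supplemental Materials

The letters $C,c$ denote positive absolute constants that may change between lines. We use two standard facts.

- A product of sub-Gaussian variables is sub-exponential. A centered variable $Z$ with sub-exponential norm $\|Z\|_{\psi_1}\le a$ satisfies $\log\mathbb Ee^{\lambda Z}\le C\lambda^2a^2$ for $|\lambda|\le c/a$ (Vershynin 2018, Section 2.7).
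- Suppose independent centered variables satisfy $\sum_i\mathbb E|Y_i|^m\le\frac{m!}2va^{m-2}$ for all integers $m\ge2$. Then $|\sum_iY_i|\le\sqrt{2v\Lambda}+a\Lambda$ with probability at least $1-2e^{-\Lambda}$ (Boucheron et al 2013, Theorem 2.10).

**Lemma 5** Let $h$ be convex and let $x$ be $\epsilon$-accurate. If the losses are convex, the Moreau envelope with parameter $1/(4L)$ has gradient norm at most $4\epsilon$ at $x$. If the losses are the identity, the gradient mapping with stepsize $1/(5L)$ has norm at most $4\epsilon$ at $x$.

*Proof* In the first case $F$ is $L$-weakly convex, so the objective in (3) is $3L$-strongly convex. Its minimizer $\hat x$ satisfies $\frac{3L}2\|x-\hat x\|^2\le\mathcal G(x)$. The envelope gradient is $4L(x-\hat x)$, which gives the claim.

In the second case, let $x^+$ be the proximal gradient step. Smoothness of $f$ and strong convexity of the step's objective give

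$$F(x^+)+2L\|x^+-x\|^2\le F(x)-\tfrac{5L}2\|x^+-x\|^2.$$

Hence $\|5L(x-x^+)\|^2\le10L\mathcal G(x)$. □

The next lemma uses the rescaled units of Algorithm 1.

**Lemma 6** With probability at least $1-\delta/2$, the following holds simultaneously for all anchors with $\|z_j-z_{j+1}\|\le2^j$ and $z_j=x_0$ for $j\ge J$, and all $y$ with $r:=\|y-z_0\|\le N$:

$$|\hat f(y)-f(y)|\le\tfrac34(1+r^2).\tag{S1}$$

*Proof* First use exact directional derivatives, and fix the anchors and $y$. For the analysis, define $m_{ik}$ for all $i$ and $k$. Let $l_i=c_i(z_0)+c_i'(z_0)(y-z_0)$, and write

$$m_{ik}(y)-l_i=(1+r)(R_{ik}+Z_{ik}),$$

where $R_{ik}$ is deterministic and $Z_{ik}$ is centered.

Since $\mathbb EP_{ikj}=I$, the mean of $m_{ik}$ is the linearization of $c_i$ at $z_{a_k}$. Also $\|z_0-z_{a_k}\|\le\tau_k-1$. Smoothness therefore gives

$$R_{i0}=0,\qquad\|R_{ik}\|_\infty\le\tau_k^2\le2^k.$$

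Each coordinate $Z$ of $Z_{ik}$ has the form $\sum_j\langle g_j,(P_{ikj}-I)v\rangle$ with $\|g_j\|\le2^j$ and $\|v\|\le\tau_k$. Each random direction contributes an independent centered term of $\psi_1$-norm at most $C2^j\tau_k/q_{kj}$. Hence

$$\log\mathbb Ee^{\lambda Z}\le C\lambda^2\sum_{a_k\le j<J}\frac{4^j\tau_k^2}{q_{kj}}\le\frac{C\lambda^2\ell4^k}{\omega}\tag{S2}$$

whenever $|\lambda|\le c\min_jq_{kj}/(2^j\tau_k)$. Since $q_{kj}\ge\sqrt{q_{kj}}$, this range includes $|\lambda|\le c\sqrt\omega\,2^{-k}$. For $k=0$ it includes $|\lambda|\le c\omega$. Passing from one coordinate to $\|Z_{ik}\|_\infty$ multiplies the moment generating function by at most $2p\le e^\ell$.

Taking $\lambda=\ell2^{-k}$ and applying Jensen's inequality shows that $\|Z_{ik}\|_\infty$ has $\psi_1$-norm at most $C2^k$. For level zero, take $\lambda=32\ell(1+\Lambda/n)$. Independence over $i$ and a sufficiently large $C_2$ give

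$$\mathbb P\Big(\frac1n\sum_i\|Z_{i0}\|_\infty>\frac1{16}\Big)\le\exp\Big(n\Big[-\frac\lambda{16}+\ell+\frac{C\lambda^2\ell}\omega\Big]\Big)\le e^{-\Lambda}.\tag{S3}$$

Next, telescoping (5) gives

$$\hat f(y)=\frac1n\sum_i\phi_i(m_{i0}(y))+\frac{1+r}n\sum_{k<K}\sum_iY_{ik},$$

where

$$Y_{ik}=\Big(\frac n{b_k}\mathbf 1[i\in I_k]-1\Big)\frac{\phi_i(m_{ik}(y))-\phi_i(m_{i,k+1}(y))}{1+r}.$$

The two factors are independent. The first is centered, and the second has $\psi_1$-norm at most $C2^k$. For fixed $k$, the $Y_{ik}$ are therefore independent and centered, with

$$\mathbb E|Y_{ik}|^m\le m!\,(n/b_k)^{m-1}(C2^k)^m.$$

By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,

$$\Big|\frac1n\sum_iY_{ik}\Big|\le C2^k\Big(\sqrt{\Lambda/b_k}+\Lambda/b_k\Big)\le\frac1{16\ell}.$$

Since $K\le\ell$, combining this with (S3) gives

$$\Big|\hat f(y)-\frac1n\sum_i\phi_i(l_i)\Big|\le\frac{1+r}8\tag{S4}$$

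with probability at least $1-(2\ell+1)e^{-\Lambda}$.

The admissible tuples $(z_0,\dots,z_{J-1},y)$ form a set of diameter $N^{O(1)}$ in $\mathbb R^{d(J+1)}$. Because $\|P_{ikj}\|\le d$, both sides of (S4) are Lipschitz on this set with constant $(ndN(2+G))^{O(1)}$, for every realization. Take a net of size $\exp(O(d\ell^2))$ fine enough that passing to it changes each side by at most $1/16$. For large $C_1$, a union bound proves (S4) on the net with probability at least $1-\delta/2$. It then holds everywhere with an extra error $1/8$.

Each quotient (2) has entrywise error at most $\mu d/2$. Using these quotients changes $\hat f$ by at most $\mu(ndN)^{O(1)}\le1/8$. Finally, $\|l_i-c_i(y)\|_\infty\le r^2/2$. The total error is at most $r^2/2+(1+r)/2\le\frac34(1+r^2)$. □

### Proof of Theorem 1

*Proof* By Chernoff's bound, all $|I_k|\le2b_k$ with probability at least $1-\delta/2$. Assume this event and that of Lemma 6.

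Suppose the algorithm accepts a step of length $r$. Applying (S1) at $y$ and at $x$ gives

$$F(y)\le F(x)-1-r^2/4.$$

There are thus at most $4T$ accepted steps. Since $\lceil r\rceil\le2(1+r^2/4)$, they use at most $8T\le N$ moves, and the algorithm does not abort.

When the algorithm stops, every $y'$ with $\|y'-x\|\le N$ satisfies

$$F(y')+2\|y'-x\|^2\ge\hat F(y')+\|y'-x\|^2-\tfrac34\ge\hat F(x)-\tfrac{13}4\ge F(x)-4.$$

For more distant $y'$, the same conclusion follows from $2N^2\ge4T\ge F(x)-\inf F$. Hence $\mathcal G(x)\le4$.

It remains to count queries. Initialization costs $n(d+1)$. Level $k$ is maintained for $n_k\le4\min\{n,b_k\}$ components. The $j$-th difference in (4) changes only when $2^j$ divides $t$, and recomputing it costs $O(\min\{d,q_{kj}\})$ queries. Including the values $c_i(z_{a_k})$, the average cost of level $k$ per move is at most

$$Cn_k\sum_{j\ge a_k}2^{-j}\min\{d,q_{kj}\}\le Cn_k\Big(\frac1{\tau_k}+\frac{\tau_k\sqrt{d\omega}}{2^k}\Big).\tag{S5}$$

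Suppose first that $2^k\le\sqrt d$, so that $\tau_k=1$. If $n\ge\Lambda$, then $\omega=\tilde O(1)$ and $n_k\le4\sqrt{nb_k}$. If $n<\Lambda$, then $n\sqrt\omega=\tilde O(\sqrt{nd})$. In both cases $n_k\sqrt\omega=\tilde O(2^k\sqrt{nd})$, and (S5) is $\tilde O(d\sqrt n)$.

Suppose next that $2^k>\sqrt d$. Then $K\ge1$, so $n>\Lambda$ and $\omega=\tilde O(1)$. The bracket in (S5) is $\tilde O(d^{1/4}2^{-k/2})$, while

$$n_k\le4n^{3/4}b_k^{1/4}=\tilde O(n^{3/4}d^{1/4}2^{k/2}).$$

Thus (S5) is $\tilde O(n^{3/4}\sqrt d)$. Summing over levels and moves proves (6). □

### Proof of Corollary 2

*Proof* The first claim follows from Lemma 5. With $K=0$, the function $\hat f$ is an average of convex functions of affine maps. Lemma 6 still holds, with no terms $Y_{ik}$. The cost per move is $O(n\sqrt{d\omega})=\tilde O(d\sqrt n+n\sqrt d)$. □

### Proof of Theorem 3

*Proof* Now $m_{ik}$ is the exact linearization at $z_{a_k}$. In Lemma 6 we have $Z_{ik}=0$, $\tau_0=1$ and $\tau_k^2\le2^k$, so correctness is unchanged. Initialization costs $n$ queries. Level $k$ costs $O(\min\{n,b_k\}2^{-k/2})$ per move on average. This is both $O(n)$ and $\tilde O(n^{3/4}d^{1/4})$. □

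### Hard Instances for Theorem 4

The notation of this part is independent of Algorithm 1. Assume $n\ge2$, and put $\mathcal L=\log(ndT)$. We choose large absolute constants in this order: an integer $\rho$, a multiple $\gamma$ of $\rho$, and a constant $C_*$. The integer $\tau$ is $C_*$ times the entry below, rounded up.

| Type | Range | $D$ | $M$ | $\tau/C_*$ |
|---|---|---|---|---|
| (a) | all $n$ | $\lfloor d/4\rfloor$ | $\lfloor n/2\rfloor$ | $\mathcal L\sqrt n$ |
| (a₀) | all $n$ | $\lfloor d/4\rfloor$ | $\lfloor n/2\rfloor$ | $1$ |
| (b) | $n\ge d^2$ | $\lfloor d/4\rfloor$ | $\lfloor n/(2D)\rfloor$ | $\mathcal Ln^{1/4}D^{-1/2}$ |
| (c) | $n\ge C\mathcal L$ | $\min\{\lfloor d/4\rfloor,\lfloor n/2\rfloor\}$ | $\lfloor n/(2D)\rfloor$ | $\mathcal L(n/D)^{1/4}$ |

For type (a₀), set $S=1$. For the others, set $S=\lfloor cT/(\tau\mathcal L)\rfloor$ and assume for now that $S\ge1$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/3,\infty)$. Put $\chi(a)=1-\psi(|a|)$. Fix a smooth $\sigma$ with $\sigma(a)=a$ for $|a|\le\rho$, $|\sigma|\le2\rho$, $0\le\sigma'\le1$ and $|\sigma''|\le C/\rho$.

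**The schedule.** Let $2^{\nu(s)}$ be the largest power of two dividing $s$. Stage $s\in[S]$ is the interval $[t_s,t_{s+1}]$ of length $2^{\nu(s)}\tau$, with $t_1=0$. Then

$$t_{S+1}\le\tau S(1+\log_2S)\le T/32.$$

Put $\chi_s(t)=\chi((t-t_s)/\tau)$. These functions have disjoint supports.

Define a radius $\theta_s(t)$ as follows. It is zero before stage $s$ and equals $t-t_s$ during that stage. It then stays at $2^{\nu(s)}\tau$ until the midpoint of stage $s+2^{\nu(s)}$, if that stage exists. When a fraction $a$ of that stage's second half has elapsed, it equals $2^{\nu(s)}\tau(1-a^2)$. Afterwards it is zero.

For each $\nu$, at most one $\theta_s$ with $\nu(s)=\nu$ is nonzero at a time. During stage $s$, the shrinking radii have distinct levels below $\nu(s)$, and each has speed at most $2$.

Write $\lambda=2^{\nu(s)}\tau$. In the second half of stage $s$ we have $\theta_s=\lambda(1+a)/2$. The sum of the squared shrinking radii therefore decreases at rate at most

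$$\frac{\lambda^2}3\cdot4a(1-a^2)\cdot\frac2\lambda\le\frac{2\lambda}3(1+a)=\frac43\theta_s.\tag{S6}$$

**The known regularizer.** Choose disjoint sets $\mathcal C_1,\dots,\mathcal C_S$, each of $\lceil(ndT)^2\rceil$ unit vectors. We require all inner products between distinct vectors to be at most $1/100$ in absolute value. Random sign vectors show that such sets exist in dimension $O(\mathcal L)$.

Write $x=(t,\zeta,w,B_0,\dots,B_{\lfloor\log_2S\rfloor})$, where $t\in\mathbb R$, $\zeta,w\in\mathbb R^D$, and each *register* $B_\nu$ has dimension $O(\mathcal L)$. These coordinates fit because $d\ge C\mathcal L^2$. Any remaining coordinates are ignored by the models and set to zero below.

For $u\in\prod_s\mathcal C_s$ and $w\in\{\pm\rho/\sqrt D\}^D$, define the point $x(t,u,w)$ by

$$\zeta=\tau\sum_s\chi_s(t)\mathbf e_{s\bmod D},\qquad B_\nu=\sum_{s:\nu(s)=\nu}\theta_s(t)u_s,$$

where $\mathbf e_j$ are the coordinate vectors. Let $X$ be the finite set of these points with integer $t\in[0,t_{S+1}]$. Fix any $x_0\in X$ with $t=0$. Set $h=+\infty$ off $X$, and on $X$ set

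$$h=\eta(t)+\frac6\rho\sum_s\theta_s(t)^2.$$

Here $\eta(0)=0$, and $\eta$ has slope $2$ on each *opening* $[t_s,t_s+\rho]$ and slope $-2$ elsewhere.

**The hidden chain.** Draw independent uniform secrets $u_s^*\in\mathcal C_s$ and independent keys $\Gamma_s\sim\mathcal N(0,I_D)$. Define

$$Q_s(x)=\big(4\langle B_{\nu(s)},u_s^*\rangle-3\|B_{\nu(s)}\|\big)_+,\qquad \kappa_s(w)=\psi\Big(\frac{\langle w,\Gamma_s\rangle}{\sqrt{D(\|w\|^2+\rho^2)}}\Big),$$

$$V(x)=-\frac6\rho\sum_sQ_s^2-4\sum_s\chi_s(t)\,\psi(Q_{s-1}/\rho)\,\kappa_s(w)\,\sigma(\langle B_{\nu(s)},u_s^*\rangle).\tag{S7}$$

For $s=1$, the factor $\psi(Q_0/\rho)$ is read as $1$. Two unit vectors that both have correlation above $3/4$ with a third have inner product above $1/8$. So a register has correlation above $3/4$ with at most one vector of $\bigcup_s\mathcal C_s$.

**The components.** In types (a) and (a₀), there are $M$ *key components*, and each uses every index $j\in[D]$. In types (b) and (c), there are $MD$ key components. Each uses one index $j=j(i)$, and each index is used $M$ times. With independent standard Gaussians $\xi_{isj}$, put

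$$e_{isj}=\xi_{isj}+\frac{\beta\Gamma_{sj}}{\sqrt M},\qquad\beta=100,\qquad v=\frac{\gamma n}{\beta D\sqrt M}.$$

The key components are

$$\text{(a)}\quad c_i=-\frac{v\sqrt D}\rho\,\chi\Big(\frac{\|w\|}\tau\Big)\sum_s\chi_s(t)\langle e_{is},w\rangle,$$

$$\text{(a}_0\text{)}\quad c_i=-\frac{v\sqrt D}\rho\langle e_{i1},w\rangle,$$

$$\text{(b)}\quad c_i=Aw_j-\frac v\tau\,\chi\Big(\frac{\|\zeta\|}{D\tau}\Big)\sum_se_{isj}\,\chi\Big(\frac{t-t_s}{D\tau}\Big)\zeta_{s\bmod D},$$

$$\text{(c)}\quad c_i=Aw_j-v\sum_se_{isj}\chi_s(t).$$

Their losses are the identity in (a) and (a₀), and the absolute value in (b) and (c). We take $A=v\Upsilon\sqrt D/\rho$ with $\Upsilon=C\mathcal L$. If there are $n_1\le n/2$ key components, every other component is $c_i=\frac n{n-n_1}V$ with the identity loss. The losses and $h$ do not depend on the hidden variables.

Let $\Xi_{sj}=M^{-1/2}\sum_i\xi_{isj}$. Let $\mathcal E$ be the event that, for all indices,

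$$|e_{isj}|\le\Upsilon,\qquad\|\Gamma_s\|,\|\Xi_s\|\le2\sqrt D,\qquad\|\Gamma_s\|_1\ge0.7D.$$

Since $D\ge C\mathcal L$ and $\sqrt{2/\pi}>0.7$, Gaussian concentration gives $\mathbb P(\mathcal E)\ge0.9$.

**Lemma 7** On $\mathcal E$, every $c_i$ has an $(L_0/2)$-Lipschitz gradient, where $L_0=C_3/\rho$ and $C_3$ does not depend on $\rho$, $\gamma$ or $\tau$. The gradients at $x_0$ are bounded by $(ndT)^{O(1)}$.

*Proof* Each $Q_s^2$ is continuously differentiable. Where $Q_s>0$, we have $Q_s\le\|B_{\nu(s)}\|$, $\|\nabla Q_s\|\le7$ and $\|\nabla^2Q_s\|\le3/\|B_{\nu(s)}\|$. Thus $Q_s^2$ has an $O(1)$-Lipschitz gradient. Terms in the same register are never positive together, and different registers use different coordinates. The first sum in (S7) therefore has an $O(1/\rho)$-Lipschitz gradient.

The terms of the second sum have disjoint supports. Each is $O(\rho)$ times a product of four bounded functions whose first and second derivatives are $O(1/\rho)$ and $O(1/\rho^2)$. This proves the claim for the components containing $V$.

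In type (b), the windows with the same value of $s\bmod D$ are disjoint. The sum over $s$ is thus $\langle E(t),\zeta\rangle$, where $\|E^{(m)}(t)\|\le C\Upsilon\sqrt D(D\tau)^{-m}$ for $m\le2$. The cutoff restricts $\|\zeta\|$ to at most $D\tau$. Differentiating the key components twice, in types (a), (b) and (c) respectively, gives the bounds

$$\frac{CvD\Upsilon}{\rho\tau}=O\Big(\frac{\Upsilon\sqrt n}\tau\Big),\qquad\frac{Cv\Upsilon}{\sqrt D\tau^2}=O\Big(\frac{\Upsilon\sqrt n}{D\tau^2}\Big),\qquad\frac{Cv\Upsilon}{\tau^2}=O\Big(\frac{\Upsilon\sqrt{n/D}}{\tau^2}\Big).$$

Each is at most $L_0/2$ for large $C_*$. In type (a₀) the key components are linear. All coefficients are polynomially bounded, which gives the last claim. □

**Lemma 8** On $\mathcal E$, we have $F(x_0)-\inf F\le3t_{S+1}$. With $L=L_0$, every $x\in X$ satisfies $\mathcal G(x)\ge1/2$, except possibly the *terminal* points, which have $t=t_{S+1}$ and $u_S=u_S^*$.

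*Proof* Along $x(t,u,w)$ we have $Q_s=\theta_s\mathbf 1[u_s=u_s^*]$. On the support of $\chi_s$ we have $\theta_{s-1}\ge2\tau/3\ge\rho$. In types (b) and (c),

$$|c_i|=A|w_j|-\operatorname{sign}(w_j)\,v\sum_se_{isj}\chi_s(t).$$

Consequently, up to an additive constant,

$$\begin{aligned}F={}&\eta(t)+\frac6\rho\sum_{s:u_s\ne u_s^*}\theta_s^2-\gamma\sum_s\chi_s(t)\frac{\langle w,\Gamma_s+\Xi_s/\beta\rangle}{\rho\sqrt D}\\&-4\sum_s\chi_s(t)\,\mathbf 1[u_{s-1}=u_{s-1}^*]\,\kappa_s(w)\,\sigma(\langle B_{\nu(s)},u_s^*\rangle).\end{aligned}\tag{S8}$$

We regard $u_0=u_0^*$ as true. In type (a₀), the factor $\chi_1$ is absent from the $\gamma$ term, which does not affect the argument. The bound on the initial gap follows from (S8), since $\tau$ is large compared with $\gamma$ and $\rho$.

Differentiate (S8) in $t$, holding $u$ and $w$ fixed. The terms containing some $\chi_s'$ contribute $O((\rho+\gamma)/\tau)\le1/2$ in absolute value. If register $\nu(s)$ holds a vector other than $u_s^*$, differentiating $\sigma$ contributes at most $4\cdot2/100$ in absolute value. If it holds $u_s^*$ during stage $s$, that contribution is nonpositive.

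No radius shrinks during an opening. After the opening of stage $s$ we have $\theta_s\ge\rho$. If $u_s\ne u_s^*$, then (S6) shows that the squared-radius term has derivative at least $\frac6\rho(2-\frac43)\theta_s\ge4$ there. If $u_s=u_s^*$, that term is nonincreasing. This gives four cases in stage $s$.

| Case | Time | Condition | $dF/dt$ |
|---|---|---|---|
| 1 | opening | $u_s=u_s^*$, $u_{s-1}=u_{s-1}^*$, $\kappa_s=1$ | $\le2-4+1=-1$ |
| 2 | opening | $u_s\ne u_s^*$ or $u_{s-1}\ne u_{s-1}^*$ | $\ge2-1=1$ |
| 3 | later | $u_s=u_s^*$ | $\le-2+1=-1$ |
| 4 | later | $u_s\ne u_s^*$ | $\ge-2+4-1=1$ |

Changing $t$ by one moves $x(t,u,w)$ by at most an absolute constant $C_4$, because the speeds of the shrinking registers decay geometrically. Choose $\rho$ so that $2L_0C_4^2\le1/2$. A unit move that decreases $F$ by one then certifies $\mathcal G\ge1/2$.

We need one more move. Suppose $t$ is in the opening of stage $s$ and $\kappa_s(w)<1$. Then $\langle w,\Gamma_s\rangle/(\rho\sqrt D)<0.48$. Replacing $w$ by $\rho\operatorname{sign}(\Gamma_s)/\sqrt D$ raises this ratio to at least $0.7$. The $\Xi_s$ term changes the improvement by at most $0.04$. So $F$ decreases by at least $0.18\gamma-8\rho$, at a proximal cost of at most $8C_3\rho$. For large $\gamma/\rho$, this also certifies $\mathcal G\ge1/2$.

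Now take a point with $t_s\le t<t_{s+1}$. If $t=t_s$, we may choose $u_s=u_s^*$ without changing the point.

- If $u_s\ne u_s^*$, step backward using case 2 or 4.
- If $u_s=u_s^*$ and $t\ge t_s+\rho$, step forward using case 3.
- If $u_s=u_s^*$, $t<t_s+\rho$ and $u_{s-1}\ne u_{s-1}^*$, step backward. Use case 2, or case 4 of stage $s-1$ when $t=t_s$.
- Otherwise, step forward using case 1, or change $w$ if $\kappa_s<1$.

At $t=t_{S+1}$, case 4 applies unless the point is terminal. □

A value query to a key component is determined by one linear measurement of $e_i=(e_{isj})_{s,j}$, with coefficients fixed by the query point. A gradient query is determined by one such measurement in type (c), and by $D$ measurements in types (a) and (a₀).

**Lemma 9** Suppose an algorithm makes at most $q\le MDS/(1000\beta^2)$ queries and at most $q$ such measurements. Its output satisfies $Q_S>0$ with probability at most $0.2$.

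*Proof* Fix the algorithm's random seed. We compare its run with a reference experiment, without conditioning on $\mathcal E$.

The reference experiment has a counter $m$, initially zero. Its transcript contains all measurements and all disclosed variables. Write $\mu_s$ for the conditional mean of $\Gamma_s$ given this transcript. Before each query, and before the output, repeat the following while $m<S$ and $\|\mu_{m+1}\|\ge\sqrt D/8$: disclose $(\Gamma_{m+1},u_{m+1}^*)$ and increase $m$.

Key components are answered exactly. Other components are answered using only the terms $s\le m$ of (S7). Those answers are functions of the disclosed variables.

Orthonormalize the measurement vectors within each component, discarding redundant ones. The $r$-th remaining measurement is

$$\frac\beta{\sqrt M}\langle a_r,\Gamma\rangle+\text{a standard Gaussian}.$$

Here $a_r\in\mathbb R^{S\times D}$ is a unit vector determined by the past, and the Gaussian is independent of $\Gamma$ and the past. All adaptive choices depend only on the transcript. Hence the undisclosed keys are conditionally Gaussian, and their precision matrix is the corresponding principal submatrix of

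$$I+\frac{\beta^2}M\sum_ra_ra_r^\top.$$

The undisclosed secrets remain uniform.

A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. Writing $a_{rs}$ for block $s$ of $a_r$, the conditional covariance of an undisclosed $\Gamma_s$ therefore satisfies

$$I-\frac{\beta^2}M\sum_ra_{rs}a_{rs}^\top\preceq\Sigma_s\preceq I.\tag{S9}$$

Evaluate $\mu_s$ and $\Sigma_s$ just before $\Gamma_s$ is disclosed, or at the end if it is never disclosed. This is a bounded stopping time. Since $\mathbb E\|\Gamma_s\|^2=D$, inequality (S9) gives

$$\sum_s\mathbb E\|\mu_s\|^2=\sum_s\big(D-\mathbb E\operatorname{tr}\Sigma_s\big)\le\frac{\beta^2q}M.$$

If all keys are disclosed, then $\sum_s\|\mu_s\|^2\ge SD/64$. By Markov's inequality, this has probability at most $0.064$.

Call a query point or output of the reference experiment *exceptional* if $m<S$ and either $Q_s>0$ for some $s>m$ or $\kappa_{m+1}>0$. Each register can match at most one code vector. So the first alternative has conditional probability at most $(1+\log_2S)/(ndT)^2$.

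The second alternative requires $\langle w,\Gamma_{m+1}\rangle>\|w\|\sqrt D/4$. Since $\|\mu_{m+1}\|<\sqrt D/8$ and $\Sigma_{m+1}\preceq I$, it has conditional probability at most $e^{-D/128}$. There are at most $q+1\le ndT$ points to consider. The probability that any is exceptional is at most $0.1$.

At a nonexceptional point, every omitted term of (S7) has zero value and zero gradient. For the first sum, this follows from $Q_s=0$. For the second, it follows from $\kappa_{m+1}=0$ when $s=m+1$, and from $Q_{s-1}=0$ when $s>m+1$.

Thus, with probability at least $0.8$, the real and reference runs agree, the counter ends below $S$, and the output has $Q_S=0$. □

### Proof of Theorem 4

*Proof* Take $L=L_0$, $\epsilon^2=L_0/8$ and $\Delta=T/8$. Rescaling transfers the construction to any parameters with the same value of $T$. By Lemmas 7 and 8, the instance is admissible on $\mathcal E$, and every accurate point has $Q_S>0$.

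By Lemma 9, an algorithm within that lemma's budget fails on an admissible instance with probability at least $0.9-0.2$, averaged over the construction. Some fixed admissible instance therefore defeats it with probability above $1/3$. Since $MD=\Theta(nd)$ in types (a) and (a₀), and $MD=\Theta(n)$ otherwise, we obtain the following bounds.

| Type | Value queries | Gradient queries |
|---|---|---|
| (a₀) | $\Omega(nd)$ | $\Omega(n)$ |
| (a) | $\tilde\Omega(d\sqrt nT)$ | $\tilde\Omega(\sqrt nT)$ |
| (b) | $\tilde\Omega(n^{3/4}\sqrt dT)$ | not needed |
| (c) | not needed | $\tilde\Omega(\min\{n,n^{3/4}d^{1/4}\}T)$ |

If the definition of a type gives $S=0$, then $T=\tilde O(\tau)$, and its bound follows from type (a₀). Type (b) is needed only for $n\ge d^2$, since otherwise $n^{3/4}\sqrt d\le d\sqrt n$. If $n<C\mathcal L$, type (a) replaces type (c) at a logarithmic loss. For $n=1$, average the two components of a type (a) or (a₀) instance with $n=2$. This proves subclass (i).

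For subclass (ii), we move $h$ into the losses. Let $U$ be a polynomial bound on $|c_i|$ and $|h|$ over $X$, valid on $\mathcal E$. Let $\bar f$ be $f$ with every model output clipped to $[-U,U]$.

Choose an inverse-polynomial $r_0$ such that a displacement of at most $r_0$ from $X$ has three properties. It changes $\bar f$ by at most $1/8$. It changes the proximal cost of each move in Lemma 8 by at most $1/8$. It preserves $Q_S>0$ at terminal points. Put

$$H=\frac{4U+2}{r_0},\qquad\bar h(x)=\min_{y\in X}\{h(y)+H\|x-y\|\},\qquad\bar F=\bar f+\bar h.$$

Then $\bar F\le F$ on $X$. For any $x$, let $y$ attain the minimum defining $\bar h(x)$.

If $\|x-y\|\ge r_0$, moving a distance $r_0$ toward $y$ lowers $\bar h$ by at least $4U+2$ and raises $\bar f$ by at most $2U$. Hence the gap at $x$ exceeds $1$. In this case we also have $\bar F(x)\ge\min F$.

If $\|x-y\|<r_0$, then $\bar F(x)\ge F(y)-1/8$. The gap at $x$ is then at least $1/4$ unless $y$ is terminal. So every accurate point still has $Q_S>0$, and the initial gap is at most $3t_{S+1}+1/8\le\Delta$.

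Finally, $\bar F$ has the form (1) with no regularizer. Use the models and losses

$$\bar c_i(x)=2\big(c_i(x),H\sqrt d\,x\big),\qquad\bar\phi_i(2a,2b)=\phi_i(\operatorname{clip}_{[-U,U]}a)+\bar h\Big(\frac b{H\sqrt d}\Big).$$

These losses are $1$-Lipschitz for $\|\cdot\|_\infty$. The models are $L_0$-smooth by Lemma 7, and their initial gradients are polynomially bounded. The additional outputs are known functions of $x$, so Lemma 9 applies unchanged. □
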